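# A Short Proof of Gauss-Newton Convergence for Planar Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of Carlone's theorem on the convergence of the Gauss-Newton method in planar pose graph optimization. The setting is the original one: the graph is connected, there is one weight for all position measurements and one for all orientation measurements, the multiples of 2π in the angular measurements are fixed, and the positions are eliminated. Under two inequalities involving the data and the optimal residual, the theorem gives a ball of convergence and, under a third, a ball of uniqueness. Our proof subtracts the optimality condition from the normal equations and bounds the two resulting terms. It uses no general convergence theorem and no perturbation theory for pseudoinverses. It also proves more: under the same two inequalities, the method converges from *every* initial guess, and the cost has exactly one stationary point.**

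## I. Introduction

A *pose graph* has a node for each pose of a robot and an edge for each measurement of one pose relative to another. Under Gaussian noise, maximum likelihood estimation of the poses is a nonlinear least squares problem, which lies at the core of Simultaneous Localization and Mapping (SLAM). The problem is non-convex in general, so one wants conditions under which an iterative solver reaches the global minimum.

**Related work.** The formulation goes back to Lu and Milios [11]. Huang *et al.* [8] examined how close it is to a convex problem. Wang *et al.* [12] and Khosoussi *et al.* [9] exploited the fact that the positions can be eliminated by linear least squares. Kong *et al.* [10] showed that wrapping the angular errors creates local minima even with three poses. For the chordal cost, which differs from the cost studied here, Ding *et al.* [6] recently gave noise bounds under which a region around the true configuration contains a single local minimizer.

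The closest work is that of Carlone [3], whose Theorem 3 is our subject. His proof establishes injectivity and a Lipschitz constant for the Jacobian, and bounds its pseudoinverse by a perturbation theorem of Stewart. It then invokes a local convergence theorem of Ferreira *et al.* [7]. That theorem rests in turn on majorant functions, on the Stewart-Wedin estimate for the difference of two pseudoinverses, and on a separate uniqueness argument. We know of no other published proof of Carlone's theorem.

**Contribution.** We replace this chain of results by one identity and three elementary bounds on planar rotations. The simplification comes from proving a stronger statement. Under Carlone's hypotheses, each Gauss-Newton step shrinks the distance to the solution by a fixed factor, wherever it starts. There is then no radius to compute, and uniqueness is immediate.

Several ingredients are borrowed. The constant $K$ below and bounds (b) and (c) of Lemma 1 are due to Carlone [3]; we reprove them using complex numbers, as is common for planar pose graphs [2]. Splitting the error into a linearization term and a residual term is the classical start of the local theory; see Dennis and Schnabel [5, Theorem 10.2.1]. Our treatment of the first term is a version of the estimate $\|(B^\top B+\alpha \mathbf I)^{-1}B^\top\|\le 1/(2\sqrt\alpha)$, familiar from the analysis of Bakushinskii's regularized Gauss-Newton method [1]. What we add is the observation that for pose graphs the linearization error grows at most linearly, and that Carlone's hypotheses suffice to absorb it on the whole space. No cited result is assumed in the proofs.

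**Remark.** As in [3], orientations are real numbers and the multiples of $2\pi$ in the measurements are chosen beforehand. We make no claim about that choice, or about the wrapped cost of [10].

**Notation and Preliminaries.** The directed graph has nodes $0,\dots,n$, with $n\ge1$, and a set $\mathcal E$ of $m$ edges. It is connected when directions are ignored. Node $0$ is the reference frame, so a vector $v=(v_1,\dots,v_n)$ is always extended by $v_0=0$. The *reduced incidence matrix* $A\in\mathbb R^{n\times m}$ is defined by $(A^\top v)_{(i,j)}=v_j-v_i$, and $A_2=A\otimes\mathbf I_2$. We write $\langle\cdot,\cdot\rangle$ for the real inner product, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal B(x,\gamma)$ for an open ball.

If $A^\top v=0$, connectivity forces every $v_i$ to equal $v_0=0$. Hence $A^\top$ is injective, with left inverse $(A^\top)^\dagger=(AA^\top)^{-1}A$.

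## II. Problem Formulation

Each edge $(i,j)$ carries a relative position $\bar\Delta^l_{ij}\in\mathbb R^2$, expressed in the frame of node $i$, and a relative orientation $\bar\delta_{ij}\in\mathbb R$. These are stacked into vectors $\bar\Delta^l$ and $\bar\delta$. Given weights $w_\Delta,w_\delta>0$, the cost of positions $p\in\mathbb R^{2n}$ and orientations $\theta\in\mathbb R^n$ is

$$w_\Delta^2\|A_2^\top p-R(\theta)\bar\Delta^l\|^2+w_\delta^2\|A^\top\theta-\bar\delta\|^2,$$

where $R(\theta)$ rotates the block of edge $(i,j)$ by the angle $\theta_i$. Minimizing over $p$ leaves

$$\min_{\theta\in\mathbb R^n}\|r(\theta)\|^2,\qquad r(\theta)=\begin{bmatrix}g(\theta)\\ w_\delta(A^\top\theta-\bar\delta)\end{bmatrix},\qquad g(\theta)=-w_\Delta D_2R(\theta)\bar\Delta^l, \tag{1}$$

where $D_2$ is the orthogonal projector onto the kernel of $A_2$. This is problem (13) of [3]. The only property of $D_2$ that we use is $\|D_2\|\le1$. A solution exists, because the cost is continuous and tends to infinity with $\|\theta\|$.

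The analysis involves the constants

$$d\doteq\max_{1\le i\le n}\Big(\sum_{j:(i,j)\in\mathcal E}\|\bar\Delta^l_{ij}\|^2\Big)^{1/2},\qquad K\doteq w_\Delta d,\qquad \sigma\doteq\frac{w_\delta}{\|(A^\top)^\dagger\|}.$$

The first is called $\mathbf{dist}_{\text{out,max}}$ in [3]. Since $v=(A^\top)^\dagger A^\top v$, we have

$$\sigma\|v\|\le w_\delta\|A^\top v\|\qquad\text{for all }v\in\mathbb R^n. \tag{2}$$

The *Gauss-Newton step* from $\theta$ is the solution $\theta^+$ of the normal equations

$$r'(\theta)^\top\big[r(\theta)+r'(\theta)(\theta^+-\theta)\big]=0. \tag{3}$$

The lower block $w_\delta A^\top$ of the Jacobian $r'(\theta)$ is injective. Thus (3) has exactly one solution, and the method is well defined from any initial guess. Moreover, $\theta^+=\theta$ exactly when $r'(\theta)^\top r(\theta)=0$, that is, when $\theta$ is a stationary point of (1).

## III. Convergence Analysis

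We first recall the statement to be proved. The formulas are those of [3], written in terms of $K$ and $\sigma$.

**Theorem 1 (Theorem 3, [3]):** Let $\theta^{**}$ be a solution of (1) and let $\psi\doteq\|r(\theta^{**})\|$. Suppose that

$$\beta_1\doteq\frac K\sigma<1\qquad\text{and}\qquad\beta_2\doteq\frac{\sqrt2\,\psi K}{(\sigma-K)^2}<1. \tag{4}$$

Then the Gauss-Newton method for (1) is well defined and converges to $\theta^{**}$ from every initial guess in $\mathcal B(\theta^{**},\gamma)$, where

$$\gamma=\frac{2(\sigma-K)}{3K}-\frac{2\sqrt2\,\psi}{3(\sigma-K)}$$

(read as $+\infty$ if $K=0$). If also $\beta_2<\sqrt2/2$, then $\theta^{**}$ is the only solution in $\mathcal B(\theta^{**},3\gamma)$.

The proof has three steps:

- Lemma 1 bounds the Cartesian residual $g$ and its Jacobian;
- Theorem 2 gives a condition under which every step reduces the error by a fixed factor;
- Theorem 1 follows because (4) implies that condition.

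**Lemma 1:** For all $\theta,\eta,v\in\mathbb R^n$:

- (a) $\|g(\theta)-g(\eta)\|\le K\|\theta-\eta\|$;
- (b) $\|g'(\theta)v\|\le K\|v\|$;
- (c) $\|(g'(\theta)-g'(\eta))v\|\le K\|\theta-\eta\|\,\|v\|$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that rotation by $t$ is multiplication by $e^{\imath t}$. Each vector on the left has the form $-w_\Delta D_2\,(z_i\bar\Delta^l_{ij})_{(i,j)\in\mathcal E}$, where $z_0=0$ and $z_i$ is, respectively,

$$e^{\imath\theta_i}-e^{\imath\eta_i},\qquad \imath e^{\imath\theta_i}v_i,\qquad \imath(e^{\imath\theta_i}-e^{\imath\eta_i})v_i .$$

The squared norm of such a vector is at most

$$w_\Delta^2\sum_{(i,j)\in\mathcal E}|z_i|^2\|\bar\Delta^l_{ij}\|^2\le K^2\sum_{i=1}^n|z_i|^2.$$

A chord is no longer than its arc, so in the three cases $|z_i|$ is at most $|\theta_i-\eta_i|$, $|v_i|$, and $\|\theta-\eta\|\,|v_i|$. □

**Theorem 2:** Let $\theta^{**}$ be a solution of (1), let $\rho\doteq\|g(\theta^{**})\|$, and suppose that

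$$q\doteq\frac{\sqrt{K^2+K\rho}}{\sigma}<1. \tag{5}$$

Then $\|\theta^+-\theta^{**}\|\le q\,\|\theta-\theta^{**}\|$ for every $\theta\in\mathbb R^n$. Consequently, the Gauss-Newton method converges to $\theta^{**}$ from every initial guess, and $\theta^{**}$ is the only stationary point of (1).

*Proof.* Let $u=\theta-\theta^{**}$ and $v=\theta^+-\theta^{**}$ be the errors before and after the step. Put $B=g'(\theta)$ and $B_*=g'(\theta^{**})$. Take the inner product of $v$ with (3), and with the optimality condition $r'(\theta^{**})^\top r(\theta^{**})=0$:

$$\begin{aligned}
\langle g(\theta)+B(v-u),\,Bv\rangle+w_\delta^2\langle A^\top\theta^+-\bar\delta,\,A^\top v\rangle&=0,\\
\langle g(\theta^{**}),\,B_*v\rangle+w_\delta^2\langle A^\top\theta^{**}-\bar\delta,\,A^\top v\rangle&=0.
\end{aligned}$$

Subtracting and rearranging gives

$$w_\delta^2\|A^\top v\|^2+\|Bv\|^2=\langle g(\theta^{**})-g(\theta)+Bu,\,Bv\rangle+\langle g(\theta^{**}),\,(B_*-B)v\rangle. \tag{6}$$

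By Lemma 1(a) and (b), the first term on the right is at most $2K\|u\|\|Bv\|\le K^2\|u\|^2+\|Bv\|^2$. By Lemma 1(c), the second is at most $K\rho\|u\|\|v\|$. Cancel $\|Bv\|^2$ and apply (2):

$$\sigma^2\|v\|^2\le K^2\|u\|^2+K\rho\|u\|\|v\|.$$

Hence $\|v\|\le q\max(\|u\|,\|v\|)$. Since $q<1$, this forces $\|v\|\le q\|u\|$, and convergence follows by iteration. If $\theta$ is stationary, then $v=u$, so $u=0$. □

*Proof of Theorem 1.* By (4), $0\le K<\sigma$ and $K\rho\le K\psi<(\sigma-K)^2$. Therefore

$$K^2+K\rho<K^2+(\sigma-K)^2\le\sigma^2,$$

which is (5). Theorem 2 gives convergence and uniqueness on all of $\mathbb R^n$, and in particular on the two balls. □

**Remark 1:** The local analyses in [5], [7] bound the linearization error, here $g(\theta^{**})-g(\theta)+Bu$, by the Taylor remainder $\frac K2\|u\|^2$. That bound is useful only for small $u$, which is why a radius appears. We bound it by $2K\|u\|$, using only the triangle inequality. Keeping the term $\|Bv\|^2$ in (6) makes this crude bound sufficient in the whole range (4).

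## IV. Relevance in Practical Applications

Conditions (4) and (5) refer to the unknown solution. However, (5) involves only the Cartesian part of the residual, which can be bounded from the data. Let $\hat\theta=(AA^\top)^{-1}A\bar\delta$ be the orientation estimate of Carlone *et al.* [4], and let $\varepsilon\doteq\|D_2R(\hat\theta)\bar\Delta^l\|$.

**Corollary 1:** Condition (5), and hence the conclusions of Theorem 2, hold whenever

$$\frac{w_\delta}{w_\Delta}>\|(A^\top)^\dagger\|\sqrt{d(d+\varepsilon)}. \tag{7}$$

*Proof.* We have $\|r(\theta^{**})\|\le\|r(\hat\theta)\|$, while $\hat\theta$ minimizes the norm of the lower block of $r$. Thus $\rho\le\|g(\hat\theta)\|=w_\Delta\varepsilon$, and $K^2+K\rho\le w_\Delta^2\,d(d+\varepsilon)<\sigma^2$. □

**Practical use.** Inequality (7) can be tested before running the method. It displays the three factors identified in [3]: the ratio of the weights, the structure of the graph, and the inter-nodal distances. Its right side does not depend on the weights, and is multiplied by $s$ when all position measurements are multiplied by $s>0$. Every instance of (1) therefore satisfies (7) once $w_\Delta$ or $s$ is made small enough, although either change alters the problem being solved.

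## V. Numerical Evaluation

We report no new experiments, but Theorem 2 can be applied to published values. When $\beta_1<1$, the inequality $\rho\le\psi$ gives

$$q\le\bar q\doteq\sqrt{\beta_1^2+\beta_2(1-\beta_1)^2/\sqrt2}.$$

Table I evaluates $\bar q$ from the rounded values in [3, Table I], which concern reweighted and rescaled versions of the Intel Research Lab dataset.

| $(w_\delta/w_\Delta,\ s)$ | $\beta_1$ | $\beta_2$ | radius in [3] | $\bar q$ (approx.) | radius by Theorem 2 |
|---|---|---|---|---|---|
| $(10^4,\ 1)$ | $0.12$ | $15.5$ | none | $2.9$ | not certified |
| $(10^4,\ 0.1)$ | $0.012$ | $1.2$ | none | $0.91$ | $\infty$ |
| $(10^4,\ 0.01)$ | $0.0012$ | $0.12$ | $495.6$ | $0.29$ | $\infty$ |
| $(10^5,\ 1)$ | $0.012$ | $1.2$ | none | $0.91$ | $\infty$ |
| $(10^5,\ 0.1)$ | $0.0012$ | $0.12$ | $495$ | $0.29$ | $\infty$ |
| $(10^5,\ 0.01)$ | $0.00012$ | $0.012$ | $5577$ | $0.09$ | $\infty$ |

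TABLE I. Guaranteed convergence radii for the instances tabulated in [3].

The three finite radii become infinite, and two instances that violate (4) are now covered. Condition (5) is still only sufficient. For $w_\delta/w_\Delta=10^2$ and $s=1$ it fails, since $q\ge\beta_1\approx12$, although [3] observes convergence there from very distant initial guesses.

## VI. Conclusion

Carlone's convergence and uniqueness theorem follows from identity (6) and the fact that a chord is no longer than its arc. For the reduced planar problem (1), his two conditions imply the single inequality $K^2+K\rho<\sigma^2$. Under that inequality the Gauss-Newton method converges at least linearly, from every initial guess, to the only stationary point.
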